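\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\pbDef}[3]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
#1\\[4pt]\begin{tabular}{l p{0.82\textwidth}}Input: & #2\\ Task: & #3\end{tabular}
\end{minipage}}\end{center}}

\title{Maximum-Weight Kidney Exchange with Immunosuppressants:\\
A Randomized Fixed-Parameter Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Immunosuppressants make some otherwise impossible kidney transplants feasible, but their supply is limited. Aziz, Cseh, Dickerson and McElfresh showed how to find a maximum-weight allocation that uses at most $h$ suppressants, provided that a suppressant makes every kidney acceptable. We remove this assumption. For arbitrary half-compatibility and arbitrary rational weights written in binary, we give a randomized algorithm that finds an optimal allocation in time $h^{O(\log\log h)}$ times a fixed polynomial in the input size. The problem is thus randomized fixed-parameter tractable in $h$. With $n$ recipients, the running time is polynomial whenever $h\le n^{O(1/\log\log n)}$. The result holds when the length of exchanges is unrestricted, and also for pairwise exchanges. It follows from an algorithm with the same running time for minimum-cost exact matching in general graphs.
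\end{abstract}

\section{Introduction}

A kidney exchange lets recipients trade their willing but incompatible donors. Immunosuppressants (suppressants, for short) enlarge the set of possible trades, since a treated recipient can accept some kidneys that she would otherwise reject. The treatment is expensive and has side effects. A clearinghouse may therefore cap the number of treatments at some $h$ and ask for the best allocation within the cap.

Aziz et al.~\cite{ACDM} modeled this task as a weighted perfect matching problem. Without the cap, they solve it for any weights. With the cap, their main result \cite[Theorems 3 and 4]{ACDM} is a polynomial-time algorithm for the \emph{Silver Bullet model}, where a treated recipient can accept every kidney. It routes all half-compatible transplants through one gadget, and so relies on these transplants being interchangeable. For the general model they point out that one can try all sets of at most $h$ half-compatible edges, which puts $h$ in the exponent of the running time.

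Weights that express life expectancy, risk, or a long list of lexicographic priorities depend on both the donor and the recipient, and they may have many digits. The classical algebraic algorithms for constrained matching~\cite{MVV,CGM} take time polynomial in the \emph{value} of the largest weight, which is exponential in its length. We ask whether the capped problem can be solved exactly, for such weights, with an exponent that does not depend on $h$.

\paragraph{Contributions}
We answer this question positively with a randomized algorithm. In the general model, with no limit on the length of exchanges, it finds a maximum-weight allocation within the cap in time
\[
h^{O(\log\log h)}\cdot(\text{input size})^{O(1)}
\]
(Theorem~\ref{th:kei}). Here and below, $h$ is replaced by $\max\{h,4\}$ in such bounds. Enumeration is polynomial only for constant $h$, whereas our algorithm is polynomial up to $h=n^{O(1/\log\log n)}$. For every cap on the number of treated recipients, the first factor is at most $n^{O(\log\log n)}$.

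The same bound holds if transplants need different integer numbers of doses and $h$ caps their total. It also holds for a fixed number of drugs with separate caps (Corollary~\ref{co:drugs}) and for pairwise exchanges (Theorem~\ref{th:pair}). All of these follow from one theorem on minimum-cost perfect matchings with a prescribed total dose in general graphs (Theorem~\ref{th:graph}).

The algorithm reads the weights one bit at a time and maintains the generating polynomial of the matchings that are nearly optimal so far. Our main technical contribution is a small representation of this polynomial that can be updated without growing.

\section{Related Work}

Heo, Hong and Chun~\cite{HHC} studied mechanisms under the Silver Bullet assumption, and Andersson and Kratz~\cite{AK} studied pairwise exchanges with half-compatible donors. Aziz et al.~\cite{ACDM} introduced the computational problem considered here. Delorme, Liu and Manlove~\cite{DLM} developed integer programming methods for exchanges with a limited number of suppressants. With cycles of length at most three, clearing is NP-hard even without suppressants~\cite{ABS}.

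The underlying graph problem is a weighted form of \textsc{Exact Matching}~\cite{PY}. Randomized pseudo-polynomial algorithms are due to Mulmuley, Vazirani and Vazirani~\cite{MVV} and to Camerini, Galbiati and Maffioli~\cite{CGM}; see~\cite{SY} for a faster algorithm for the unweighted problem. These results already handle polynomially bounded weights, such as the number of transplants, so our improvement concerns large weights. Two recent preprints address derandomization. Du~\cite{Du} announces a polynomial-time algorithm for unweighted bipartite \textsc{Exact Matching}, and Goel~\cite{Goel} gives a subexponential one for general graphs with polynomially bounded weights. Neither result covers binary weights.

For binary weights, there are approximation schemes for budgeted matchings that need not be perfect~\cite{BBGS,DKS}. El Maalouly~\cite{ElM} gives a fixed-parameter algorithm for the related top-$k$ perfect matching problem, with the independence number as a second parameter. Aravind et al.~\cite{ACGGRS} study how to learn a single read-once determinant.

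Our proof borrows several known ideas: the Tutte matrix~\cite{Tutte}, bit scaling~\cite{EK}, ranks of partial derivative matrices~\cite{NW} including unbalanced ones~\cite{LST}, recovery of a low-rank matrix from a submatrix of maximal volume~\cite{GT}, the symmetry argument behind sampling lemmas~\cite{GW}, and the fingerprints of the container method~\cite{KW}.

\section{Model and Concepts}

We use the general model of~\cite{ACDM}. A market $(R,D,C,H,I)$ has a set $R$ of $n$ recipients and a set $D$ of donors. Some recipients are paired with a donor, and unpaired donors are \emph{altruistic}. For recipient $r_i$, the donors are divided into compatible ones $C_i$, half-compatible ones $H_i$, and incompatible ones $I_i$. The Silver Bullet model is the case in which every $I_i$ is empty.

An \emph{allocation} assigns distinct donors to some of the recipients, giving $r_i$ a donor from $C_i\cup H_i$. We enforce strong individual rationality as the matching model of~\cite{ACDM} does. Transplants that a recipient would refuse are deleted beforehand, and an allocation is then \emph{strong-IR} if a paired donor gives a kidney only when her recipient receives one.

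Each possible transplant has a rational weight, and so does leaving a given recipient waiting. The weight of an allocation is the sum over all recipients. Each half-compatible transplant needs a given positive integer number of doses, and $HC$ denotes the total number of doses used. In~\cite{ACDM} every half-compatible transplant needs one dose.

Charging a price per dose does not solve the capped problem.

\begin{example}
Three pairs can trade along a cycle of three half-compatible transplants, each of weight $1$. A fourth recipient is half-compatible with her own donor, with weight $1/2$. Each transplant needs one dose, nothing else is possible, and waiting has weight $0$. For $h=2$ it is optimal to treat only the fourth recipient. However, any price at which she is treated also selects the cycle.
\end{example}

\section{A Graph Theoretic Formulation}
\label{se:graph}

We recall the bipartite graph of~\cite{ACDM}. One side consists of the recipients and one dummy recipient per altruistic donor. The other consists of the donors and one dummy donor per unpaired recipient. Every possible transplant is an edge with its weight and dose. Every real recipient also has a \emph{private} edge to her own, possibly dummy, donor. This edge has her waiting weight and dose $0$. Dummy recipients are joined to the whole other side by edges of weight and dose $0$.

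The transplant edges of a perfect matching form a strong-IR allocation, because a recipient without a transplant occupies her own donor. Conversely, a strong-IR allocation extends to a perfect matching: waiting recipients take their private edges, and dummy recipients take the remaining vertices. Both directions preserve weight and dose. It therefore suffices to solve the following problem, in which $c(M)$ and $\delta(M)$ denote sums over the edges of $M$.

\pbDef{\textsc{Dose-Constrained Matching}}
{A loopless multigraph $G=(V,E)$, costs $c:E\to\mathbb Z_{\ge0}$ in binary, doses $\delta:E\to\mathbb Z_{\ge0}$, an integer $h\ge0$, and a set $\Gamma\subseteq\{0,\dots,h\}$.}
{Among the perfect matchings $M$ with $\delta(M)\in\Gamma$, find one minimizing $c(M)$, or report that there is none.}

\noindent Minimum-cost exact matching is the case of $0/1$ doses and $\Gamma=\{h\}$.

\section{An Upper Bound on $HC$ in the General Model}

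Our central problem is the weighted version of \textsc{$h$-MaxKEI} from~\cite{ACDM}.

\pbDef{\textsc{Weighted $h$-MaxKEI}}
{A market $(R,D,C,H,I)$ with weights and doses, and an integer $h\ge 0$.}
{Find a maximum-weight strong-IR allocation with $HC\le h$. The length of cycles and chains is unrestricted.}

\begin{theorem}\label{th:kei}
In the general model with rational weights in binary, a randomized algorithm solves \textsc{Weighted $h$-MaxKEI} with probability at least $2/3$ in time $h^{O(\log\log h)}\cdot(\text{input size})^{O(1)}$.
\end{theorem}

\begin{theorem}\label{th:graph}
A randomized algorithm solves \textsc{Dose-Constrained Matching} with probability at least $2/3$ in time $h^{O(\log\log h)}\cdot(\text{input size})^{O(1)}$.
\end{theorem}

Feasibility of an output is easy to check, so repeating either algorithm and keeping the best feasible output makes the error probability exponentially small.

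\begin{proof}[Proof of Theorem~\ref{th:kei} from Theorem~\ref{th:graph}]
Take the graph of Section~\ref{se:graph}, clear the denominators of the weights $w$, and put $c(e)=\max_{e'}w(e')-w(e)$ and $\Gamma=\{0,\dots,h\}$. All perfect matchings have the same size, so minimizing $c$ maximizes $w$.
\end{proof}

We now prove Theorem~\ref{th:graph}. We delete edges of dose above $h$. We may then assume that $|V|$ is even and positive and that no vertex is isolated. Let $E=\{1,\dots,m\}$, and let $\cM$ be the set of perfect matchings with dose in $\Gamma$. Logarithms are binary.

\subsection{Matching Polynomials}

Let $\F$ be a finite field of characteristic two, to be chosen later. Take variables $\eps$ and $x=(x_e)_{e\in E}$, and write $x^Z=\prod_{e\in Z}x_e$. By a \emph{matching polynomial} we mean one of the form
\[
P=\sum_{M\in\cM}\eps^{\,v(M)-o}\,x^M\ \in\ \F[\eps,x],
\]
where $v:E\to\mathbb Z_{\ge0}$ and $o$ is an integer with $o\le v(M)$ for all $M\in\cM$. For $Z\subseteq E$, let $P_Z$ be the derivative of $P$ with respect to all $x_e$ with $e\in Z$. Since $P$ is multilinear in $x$,
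\begin{equation}\label{eq:taylor}
P_B(a+y)=\sum_{Z\subseteq E\setminus B}P_{B\cup Z}(a)\,y^Z .
\end{equation}
The algorithm never writes such a polynomial down. It uses the following rank bound, which depends neither on $m$ nor on $v$.

\begin{lemma}\label{le:rank}
Let $P$ be a matching polynomial, let $T\subseteq E$, and let $1\le p\le|T|$. Consider the matrix with a row for each $A\subseteq T$, a column for each $p$-element set $U\subseteq E\setminus T$, and entries $P_{A\cup U}$. Its rank over $\F(\eps,x)$ is at most $(h+1)(\mathrm e\,|T|/p)^{2p}$.
\end{lemma}

\begin{proof}
Let $\mathbb K=\F(\eps,x)$, let $t$ be a new variable, and put $\gamma_e=\eps^{v(e)}t^{\delta(e)}$. Let $\Theta$ be the symmetric matrix with zero diagonal whose $(i,j)$ entry is the sum of $\gamma_ex_e$ over the edges joining $i$ and $j$. In characteristic two, the Pfaffian of such a matrix is the unsigned sum over all pairings of its indices, and it is the unique square root of the determinant. So $f=\Pf\Theta$ is the sum of $\gamma^Mx^M$ over all perfect matchings. Writing $f_Z$ for its derivatives, we have
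\[
P_Z=\eps^{-o}\lambda(f_Z),\qquad\text{where }\lambda(g)=\sum_{j\in\Gamma}[t^j]g .
\]
If $f=0$ there is nothing to prove. Otherwise let $\Xi=\Theta^{-1}$, which is again symmetric with zero diagonal.

Let $V(Z)$ be the list of the $2|Z|$ endpoints of the edges of $Z$. We claim that
\[
f_Z=\gamma^Z f\,\Pf\Xi[V(Z)].
\]
If $Z$ is a matching, then $f_Z=\gamma^Z\Pf\Theta[V\setminus V(Z)]$, and the claim follows by taking square roots in Jacobi's identity $\det\Theta[V\setminus S]=\det\Theta\cdot\det\Xi[S]$. If $Z$ is not a matching, then $f_Z=0$, and $\Xi[V(Z)]$ has two equal rows.

Consider the matrix $(f_{A\cup U})$. Row $A$ is zero unless $A$ is a matching. If it is, group the pairings of the list $V(A\cup U)$ by the set $S$ of vertices of $V(A)$ that are paired with positions of $V(U)$. This gives
\[
\Pf\Xi[V(A\cup U)]=\sum_{S\subseteq V(A),\ |S|\le2p}\Pf\Xi[V(A)\setminus S]\cdot\psi(S,U),
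\]
where $\psi(S,U)$ is the sum over those pairings of $S$ together with $V(U)$ that have no pair inside $S$. The first factor does not depend on $U$, and the second does not depend on $A$. Every $S$ consists of endpoints of edges in $T$. Hence the rank $\rho$ of $(f_{A\cup U})$ over $\mathbb K(t)$ satisfies
\[
\rho\le\sum_{j\le 2p}\binom{2|T|}{j}\le(\mathrm e\,|T|/p)^{2p}.
\]

The ring $\mathbb K[t]$ is a principal ideal domain, so the columns generate a free module of rank $\rho$. Thus $f_{A\cup U}=\sum_{i=1}^{\rho}\varphi_{A,i}\chi_{i,U}$ with all $\varphi_{A,i},\chi_{i,U}\in\mathbb K[t]$. As $\lambda$ vanishes on multiples of $t^{h+1}$,
\[
\lambda(f_{A\cup U})=\sum_{i=1}^{\rho}\sum_{j=0}^{h}\bigl([t^j]\varphi_{A,i}\bigr)\,\lambda(t^j\chi_{i,U}).
\]
This is a sum of $(h+1)\rho$ matrices of rank at most one.
\end{proof}

\subsection{Recovering Derivatives from Other Derivatives}

One point $a\in\F^E$ is used throughout the algorithm. Each matching polynomial $P$ comes with a \emph{precision} $N\le 2m+2$. The \emph{table} of $P$ on a set $Y\subseteq E$ lists $P_Z(a)\bmod\eps^N$ for all $Z\subseteq Y$.

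For pairwise disjoint $A,U,Q_1,Q_2\subseteq E$, let $\Delta$ be the following matrix. Its rows are the subsets $A'\subseteq A\cup Q_1$ of size $|A|$. Its columns are the subsets $U'\subseteq U\cup Q_2$ of size $|U|$. Its entries are $P_{A'\cup U'}$. We call $(A,U,Q_1,Q_2)$ \emph{resolved} if, at $x=a$ and over the ring $\F[\eps]/(\eps^N)$,
\begin{itemize}
\item row $A$ is a linear combination of the other rows, and
\item column $U$ is a linear combination of the other columns.
\end{itemize}
Compare coefficients of $1,\eps,\dots,\eps^{N-1}$. Each condition then becomes the solvability, at $x=a$, of a linear system with at most $N2^m$ equations whose coefficients are polynomials in $x$ of degree at most $m$.

We call $a$ \emph{good} for $P$ (at precision $N$) if two requirements hold. First, in all of these systems, the coefficient matrix and the augmented matrix have the same rank at $x=a$ as over $\F(x)$. Second, if $P\ne0$, then the coefficient of the lowest power of $\eps$ in $P$ does not vanish at $a$.

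\begin{lemma}\label{le:good}
A uniformly random $a$ is good for $P$ with probability at least $1-5mN10^m/|\F|$. If $a$ is good, each of the above systems is solvable at $a$ if and only if it is solvable over $\F(x)$. In that case it has a solution over $\F(x)$ whose denominators do not vanish at $a$.
\end{lemma}

\begin{proof}
There are $5^m$ quadruples, each with four matrices. To preserve a rank, it suffices that one fixed nonzero minor does not vanish at $a$. So at most $4\cdot5^m+1$ nonzero polynomials of degree at most $mN2^m$ must be nonzero at $a$, and the Schwartz--Zippel lemma~\cite{Sch} gives the probability. Solvability is decided by the two ranks. For the last statement, apply Cramer's rule to a largest submatrix of the coefficient matrix that is nonsingular at $a$. It is also a largest nonsingular submatrix over $\F(x)$.
\end{proof}

A resolved quadruple determines the derivative $P_{A\cup U}(a)$ from the other entries of $\Delta$. The next lemma shows that it determines all higher derivatives as well.

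\begin{lemma}\label{le:complete}
Let $a$ be good for $P$, let $(A,U,Q_1,Q_2)$ be resolved, and let $J=A\cup U\neq\emptyset$. Put
\[
\cB=\{B\subseteq J\cup Q_1\cup Q_2:\ |B|\le|J|,\ J\not\subseteq B\}.
\]
For every $Y\subseteq E$, the table of $P$ on $Y$ can be computed from its tables on the sets $(Y\setminus J)\cup B$, $B\in\cB$. The time is polynomial in $|\cB|$, $2^{|Y|}$, $m$ and $\log|\F|$.
\end{lemma}

\begin{proof}
If $Z\subseteq Y$ does not contain $J$, then $P_Z(a)$ appears in the table for $B=Z\cap J$. For the other sets, we work in the ring
\[
\Omega=\F[\eps,\ y_e:e\in Y\setminus J]\big/(\eps^N,\ y_e^2:e\in Y\setminus J)
\]
and put $y_e=0$ for $e\notin Y\setminus J$. Let $\widehat\Delta$ be $\Delta$ evaluated at $x=a+y$. By~\eqref{eq:taylor}, the given tables determine every entry of $\widehat\Delta$ except $\widehat\Delta_{A,U}$, and the coefficients of this entry include all the values still missing.

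By Lemma~\ref{le:good}, the row relation and the column relation hold identically in $x$ modulo $\eps^N$, with denominators that do not vanish at $a$. These denominators become units of $\Omega$ at $x=a+y$. Hence both relations hold for $\widehat\Delta$ over $\Omega$. In particular, we can find $\alpha_{A'}\in\Omega$ with
\[
\widehat\Delta_{A,U'}=\sum_{A'\ne A}\alpha_{A'}\widehat\Delta_{A',U'}\qquad\text{for all }U'\ne U .
\]
This system involves only known entries, and it is a linear system over $\F$ because $\Omega$ has dimension at most $N2^{|Y|}$ over $\F$. Any solution will do. Indeed, if $\beta_{U'}$ are the coefficients of the column relation, then
\[
\widehat\Delta_{A,U}=\sum_{U'\ne U}\beta_{U'}\widehat\Delta_{A,U'}
=\sum_{A'\ne A}\alpha_{A'}\sum_{U'\ne U}\beta_{U'}\widehat\Delta_{A',U'}
=\sum_{A'\ne A}\alpha_{A'}\widehat\Delta_{A',U},
\]
and the right-hand side is known.
\end{proof}

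\subsection{Sketches}

Our representation of $P$ has several levels, and level $i$ handles edge sets of size at most $s_i$. Put $\kappa=\lceil\log(h+2)\rceil$ and $s_0=8^{34}\kappa$. For $i\ge1$ put
\begin{gather*}
\mu_i=\bigl\lfloor(s_{i-1}/\kappa)^{1/34}\bigr\rfloor,\qquad s_i=\mu_is_{i-1},\qquad b_i=s_{i-1}/8,\\
p_i=\lceil\kappa/\log\mu_i\rceil,\qquad d_i=5p_i,\qquad g_i=(s_i+1)^{d_i}.
\end{gather*}
When the level is fixed, we drop the index from $\mu,b,p,d,g$. We have $\mu\ge8$, $p\le\kappa$ and $\mu^{34}\kappa\le s_{i-1}$, and therefore
\begin{equation}\label{eq:par}
h+1\le\mu^p,\qquad s_i\le\mu^2b,\qquad (4\mu^8+\mu^{32})p\le b,\qquad d\le5\kappa\le b .
\end{equation}
Let $L$ be the least index with $s_L\ge m$.

\begin{lemma}\label{le:product}
$\prod_{i=1}^Lg_i\le m^{O(1)}\,2^{O(\kappa\log(2\kappa))}$.
\end{lemma}

\begin{proof}
Assume $L\ge1$ and let $\nu_i=s_i/\kappa$. From $\nu_{i-1}<(\mu_i+1)^{34}\le\mu_i^{68}$ we get $\nu_i\le\mu_i^{69}$ and $\log\nu_i\ge\frac{69}{68}\log\nu_{i-1}$. Also $\nu_L\le\nu_{L-1}^2\le m^2$. Consequently $L=O(\log\log m)$, $\sum_i1/\log\mu_i=O(1)$ and $\sum_i\log\mu_i=O(\log m)$. Thus
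\begin{align*}
\sum_{i=1}^L\log g_i&\le\sum_{i=1}^L5\Bigl(\frac{\kappa}{\log\mu_i}+1\Bigr)\bigl(\log(2\kappa)+69\log\mu_i\bigr)\\
&=O\bigl(\kappa\log(2\kappa)+\kappa\log\log m+\log m\bigr).
\end{align*}
Finally, $\kappa\log\log m=\kappa\log\kappa+\kappa\log\frac{\log m}{\kappa}\le\kappa\log\kappa+\log m$.
\end{proof}

Fix a level $i\ge1$ and a set $X\subseteq E$ with $2b<|X|\le s_i$. A \emph{probe} is a pair of disjoint sets $Q_1,Q_2\subseteq X$ with
\[
|Q_1|=4p(\mu^8-1),\qquad |Q_2|=p(\mu^{32}-1).
\]
We write $Q=Q_1\cup Q_2$, so that $|Q|+d\le b$ by~\eqref{eq:par}. A \emph{tuple} is a sequence of at most $d$ distinct elements of $X\setminus Q$, and we also use it as a set. A tuple of length $d$ splits into the set $A$ of its first $4p$ entries and the set $U$ of its last $p$ entries. Let $\cU$ be the set of tuples of length $d$ for which $(A,U,Q_1,Q_2)$ is not resolved.

\begin{lemma}\label{le:probe}
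If $a$ is good for $P$, a uniformly random probe satisfies $|\cU|<b^d$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Choose a uniform probe and then a uniform tuple of length $d$. Condition on the sets $T_1=A\cup Q_1$ and $T_2=U\cup Q_2$, which have sizes $4p\mu^8$ and $p\mu^{32}$. This fixes $\Delta$, while $A$ is a uniform row and $U$ is a uniform column. By $\binom{k}{j}\ge(k/j)^j$, there are at least $\mu^{32p}$ rows and at least $\mu^{32p}$ columns. By Lemma~\ref{le:rank} and $(4\mathrm e)^2\le\mu^3$, the rank $r$ of $\Delta$ over $\F(\eps,x)$ satisfies
\[
r\le(h+1)(4\mathrm e\mu^8)^{2p}\le\mu^{20p}.
\]

Among the nonzero $r\times r$ minors, choose one that is divisible by the smallest power of $\eps$. This choice depends only on $T_1$ and $T_2$. By Cramer's rule, every row is a combination of the $r$ chosen rows, and the coefficients have no pole at $\eps=0$. These relations can therefore be reduced modulo $\eps^N$. The same holds for columns. By Lemma~\ref{le:good}, the quadruple is resolved unless $A$ is a chosen row or $U$ is a chosen column. This has probability at most $2\mu^{-12p}$. Hence
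\[
\mathbb E\,|\cU|\le2\mu^{-12p}s_i^{\,d}\le2\mu^{-12p}\mu^{10p}b^d\le b^d/32,
\]
and Markov's inequality finishes the proof.
\end{proof}

Suppose $|\cU|<b^d$. Call a tuple of length $j$ \emph{light} if it is a prefix of fewer than $b^{d-j}$ members of $\cU$. The empty tuple is light, and a light tuple of length $d$ does not belong to $\cU$. For a light tuple $J$ of length $j<d$, let $K(J)$ be the set of all $e\in X\setminus(Q\cup J)$ for which the extended tuple $Je$ is not light. Each such $e$ accounts for at least $b^{d-j-1}$ members of $\cU$ with prefix $J$, so $|K(J)|<b$. The \emph{container} of $J$ is $Q\cup J\cup K(J)$. It has at most $2b$ elements.

We can now define a \emph{level-$i$ sketch} of $P$ on a set $X$ with $|X|\le s_i$.
\begin{itemize}
\item If $i=0$, it is the table of $P$ on $X$.
\item If $i\ge1$ and $|X|\le2b_i$, it is a level-$(i-1)$ sketch of $P$ on $X$.
\item Otherwise, it consists of a probe with $|\cU|<b^d$, the list $\cU$, and a level-$(i-1)$ sketch of $P$ on the container of every light tuple of length less than $d$.
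\end{itemize}
A sketch on $X$ is said to \emph{cover} every subset of $X$. Note that there are at most $g_i$ tuples at level $i$.

\subsection{Computing with Sketches}

Let $u=(2^{s_0}m\log|\F|)^{\omega}$, where $\omega$ is an absolute constant large enough for the polynomial-time subroutines that we use.

Let $P$ and $P'$ be matching polynomials, possibly equal, each with its own precision. A \emph{recipe} of size $\sigma\ge1$ for $P$ from $P'$ consists of a set $J\subseteq E$, a family $\cB$ of at most $\sigma$ edge sets of size at most $5\kappa$, and a procedure. For every $Y$ with $|Y|\le s_0$, the procedure computes the table of $P$ on $Y$ from the tables of $P'$ on the sets $(Y\setminus J)\cup B$, $B\in\cB$, in time $\sigma^\omega u$. For example, by Lemma~\ref{le:complete}, a light tuple of length $d_i$ in a level-$i$ sketch gives a recipe of size $g_i$ for $P$ from $P$ itself.

The next lemma provides two operations that call each other. Each level multiplies their running time only by a fixed power of $g_i$. Sketches are passed by reference.

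\begin{lemma}\label{le:ops}
Let $a$ be good for $P$ and $P'$, and let $t_i=u\prod_{j=1}^ig_j^{\,\omega+3}$. There are two randomized procedures, both always correct, with the following properties.
\begin{description}
\item[\normalfont$\textsc{Restrict}_i$, for $i\ge1$.] The input is a level-$i$ sketch of $P$ covering a set $Y$ with $|Y|\le3b_i$. The output is a level-$(i-1)$ sketch of $P$ covering $Y$. The expected time is at most $2g_i^{\,\omega+1}t_{i-1}$.
\item[\normalfont$\textsc{Build}_i$, for $i\ge0$.] The input is a set $X$ with $|X|\le s_i$, a recipe $(J,\cB)$ of size $\sigma$ for $P$ from $P'$, and for each $B\in\cB$ a level-$i$ sketch of $P'$ covering $(X\setminus J)\cup B$. The output is a level-$i$ sketch of $P$ on $X$. The expected time is at most $\sigma^\omega t_i$.
\end{description}
\end{lemma}

\begin{proof}
We use induction on $i$, for all $P$ and $P'$ at once. $\textsc{Build}_0$ runs the recipe. Let $i\ge1$. We first obtain $\textsc{Restrict}_i$ from $\textsc{Build}_{i-1}$, and then $\textsc{Build}_i$ from these two.

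\medskip\noindent\emph{The procedure $\textsc{Restrict}_i$.}
Let the given sketch be on $X$. If $|X|\le2b$, return its level-$(i-1)$ sketch. Otherwise it has a probe $Q$. Call a set \emph{available} if we hold a level-$(i-1)$ sketch of $P$ covering it. Initially all containers are available.

We define a routine $\textsc{Extend}(J,W)$ for a light tuple $J\subseteq Y$ and a set $W\subseteq Y\setminus(Q\cup J)$. It requires that
\begin{equation}\label{eq:pre}
(Q\cup J\cup W)\setminus\{e\}\ \text{ is available for every }e\in J,
\end{equation}
and it makes $X'=Q\cup J\cup W$ available. The call $\textsc{Extend}(\emptyset,Y\setminus Q)$ has no requirement and does what we need.

Suppose first that $J$ has length $d$. As $J$ is light, its quadruple is resolved, and Lemma~\ref{le:complete} gives a recipe $(J,\cB)$ of size $g$. Each $B\in\cB$ lies in $Q\cup J$ and misses some $e\in J$. So $(X'\setminus J)\cup B\subseteq X'\setminus\{e\}$ is available by~\eqref{eq:pre}. Moreover $|X'|\le|Q|+|Y|\le4b\le s_{i-1}$. Hence $\textsc{Build}_{i-1}$ produces a sketch on $X'$.

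Suppose now that $J$ is shorter. Put $W_0=W\cap K(J)$, list $W\setminus K(J)$ as $e_1,\dots,e_q$, and put $W_j=W_{j-1}\cup\{e_j\}$. The set $Q\cup J\cup W_0$ lies in the container of $J$, so it is available. For $j=1,\dots,q$, call $\textsc{Extend}(Je_j,W_{j-1})$, which makes $Q\cup J\cup W_j$ available. This call is allowed. The tuple $Je_j$ is light because $e_j\notin K(J)$. Its requirement for $e=e_j$ is that $Q\cup J\cup W_{j-1}$ be available, which holds by the previous step. Its requirement for $e\in J$ follows from~\eqref{eq:pre}, since $W_j\subseteq W$. After the last call, $X'$ is available.

Each tuple occurs in at most one call, so there are at most $g$ calls. Each spends expected time at most $g^\omega t_{i-1}$ in $\textsc{Build}_{i-1}$ and at most $g^\omega u$ on bookkeeping. This gives the stated bound.

\medskip\noindent\emph{The procedure $\textsc{Build}_i$.}
For any $Y\subseteq X$ with $|Y|\le2b$, we can construct a level-$(i-1)$ sketch of $P$ on $Y$ as follows. For each $B\in\cB$, the set $(Y\setminus J)\cup B$ has at most $2b+5\kappa\le3b$ elements and is covered by one of the given sketches of $P'$. Apply $\textsc{Restrict}_i$ to each of these sets, and pass the results to $\textsc{Build}_{i-1}$ with the same recipe. The expected time is at most
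\[
2\sigma g^{\omega+1}t_{i-1}+\sigma^\omega t_{i-1}\le3\sigma^\omega g^{\omega+1}t_{i-1}.
\]

If $|X|\le2b$, we apply this construction to $Y=X$ and are done. Otherwise we first apply it to every $d$-element set $Z\subseteq X$. Since $d\le5\kappa\le b_j$ for all $j$, the resulting sketch is simply the table on $Z$. We thus learn $P_Z(a)\bmod\eps^N$ for all these sets. They are all the entries that can occur in a matrix $\Delta$ at this level, so we can compute $\cU$ for any probe by linear algebra over $\F$. We draw probes until $|\cU|<b^d$. By Lemma~\ref{le:probe} this takes at most two trials in expectation. Finally we apply the construction to every container.

The construction is used at most $2g$ times, and the remaining work takes expected time at most $\sigma^\omega g^\omega u$. The total is at most $7\sigma^\omega g^{\omega+2}t_{i-1}\le\sigma^\omega t_i$.
\end{proof}

\subsection{Scaling the Costs}

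\begin{proof}[Proof of Theorem~\ref{th:graph}]
Replace $c(e)$ by $2^mc(e)+2^{e-1}$. An optimal matching for the new costs is optimal for the old ones, and the last $m$ bits of its cost list its edges. So it suffices to compute the optimal value.

Let $\tau$ be the bit length of the largest new cost, and put $v_j(e)=\lfloor c(e)/2^j\rfloor$ for $0\le j\le\tau$. If $\cM\ne\emptyset$, put
\[
o_j=\min_{M\in\cM}v_j(M),\qquad P^{(j)}=\sum_{M\in\cM}\eps^{\,v_j(M)-o_j}x^M .
\]
For $j=\tau,\tau-1,\dots,0$, we compute $o_j$ and a level-$L$ sketch of $P^{(j)}$ on $E$ with precision $m+1$. Assume for now that $a$ is good for every polynomial that occurs below.

\medskip\noindent\emph{Start.}
We have $v_\tau=0$ and $o_\tau=0$, so $P^{(\tau)}=\sum_{M\in\cM}x^M$. This polynomial is $\lambda(\Pf\Theta)$ in the notation of Lemma~\ref{le:rank}, with $v=0$. If $|\F|>mh$, it can be evaluated at any point of $\F^E$ in time polynomial in $m$, $h$ and $\log|\F|$: compute $\sqrt{\det\Theta}$ for $mh+1$ values of $t$ and interpolate. If its value at $a$ is zero, we report that $\cM=\emptyset$. Otherwise, by~\eqref{eq:taylor} and inclusion--exclusion, its table on $Y$ follows from its values at the points $a+\mathbf 1_Z$, $Z\subseteq Y$. This is a recipe of size $1$ with empty $J$ and $\cB$, so $\textsc{Build}_L$ gives the first sketch.

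\medskip\noindent\emph{From $j$ to $j-1$.}
We change the current polynomial $P'$ into a new matching polynomial $P$ in three kinds of steps. Each is a recipe of size $1$ with $J=\emptyset$. After each step we call $\textsc{Build}_L$ on $E$, with the previous sketch as its source.
\begin{enumerate}
\item Substitute $\eps^2$ for $\eps$. This doubles the costs. Applying the substitution to every table entry raises the precision from $m+1$ to $2m+2$. Here $\cB=\{\emptyset\}$.
\item For each edge $e$ with $v_{j-1}(e)=2v_j(e)+1$ in turn, substitute $\eps x_e$ for $x_e$. Here $\cB=\{\{e\}\}$, because
\[
P_Z(a)=\begin{cases}
\eps\,P'_Z(a)&\text{if }e\in Z,\\
P'_Z(a)+(\eps-1)\,a_e\,P'_{Z\cup\{e\}}(a)&\text{if }e\notin Z.
\end{cases}
\]
The precision stays $2m+2$.
\item The current polynomial is now $\eps^kP^{(j-1)}$ with $k=o_{j-1}-2o_j$. Since $0\le v_{j-1}(M)-2v_j(M)\le m$ for every $M$, we have $0\le k\le m$. As $a$ is good, $k$ is the lowest exponent of $\eps$ in the value of the current polynomial at $a$. This value appears, modulo $\eps^{2m+2}$, in every table of the sketch. Read off $k$, set $o_{j-1}=2o_j+k$, and divide by $\eps^k$. Here $\cB=\{\emptyset\}$. The result is known modulo $\eps^{2m+2-k}$, and we truncate it to precision $m+1$.
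\end{enumerate}
At the end we know the optimal value $o_0$.

\medskip\noindent\emph{Success probability and running time.}
At most $(m+2)\tau+1$ polynomials occur. They and their precisions are determined by the input and do not depend on $a$. By Lemma~\ref{le:good}, a field with $\log|\F|=O(m+\log\tau+\kappa)$ suffices to have $|\F|>mh$ and to make a random $a$ good for all of them with probability at least $9/10$. A field of order $2^q$ can be constructed deterministically in time polynomial in $q$~\cite{Shoup}.

If $a$ is good, the answer is correct. By Lemmas~\ref{le:product} and~\ref{le:ops} and $s_0=O(\kappa)$, the expected running time is then
\[
(m\tau)^{O(1)}\,t_L\le(m\tau)^{O(1)}\,2^{O(\kappa\log(2\kappa))}=(m\tau)^{O(1)}\,h^{O(\log\log h)}.
\]
We abort if a step cannot be carried out or if the time exceeds ten times this bound. By Markov's inequality, the total failure probability is at most $1/5$.
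\end{proof}

The freedom to choose $\Gamma$ lets us handle several drugs.

\begin{corollary}\label{co:drugs}
Fix an integer $q$. Suppose there are $q$ drugs with caps $h_1,\dots,h_q$, and each transplant needs a given nonnegative integer number of doses of each. Then Theorem~\ref{th:kei} holds with $h=h_1+\dots+h_q$ in the running time.
\end{corollary}

\begin{proof}
Let $z=h+1$. Give an edge with dose vector $(\delta_1,\dots,\delta_q)$ the single dose $\sum_i\delta_i(z^{i-1}+z^q)$. If a matching uses more than $h$ doses altogether, its new dose is at least $z^{q+1}$. Otherwise its new dose is below $z^{q+1}$, and the lowest $q$ digits in base $z$ are the amounts of the $q$ drugs. So the caps are described by a set $\Gamma\subseteq\{0,\dots,z^{q+1}-1\}$, and Theorem~\ref{th:graph} applies.
\end{proof}

\section{Restrictions on the Length of Exchanges}

Exchanges are often kept short for logistical reasons. With cycles of length at most three, the problem is NP-hard already for $h=0$~\cite{ABS}, so no analogue of Theorem~\ref{th:kei} should be expected. Pairwise exchanges are within reach, because Theorem~\ref{th:graph} does not need a bipartite graph.

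A \emph{participant} is a recipient--donor pair, an altruistic donor, or an unpaired recipient. An allocation is \emph{pairwise} if it consists of exchanges of the following kinds on disjoint sets of participants: a recipient receives her own donor's kidney, two pairs swap donors, or an altruistic donor gives to one recipient.

\begin{theorem}\label{th:pair}
In the general model with rational weights in binary, a randomized algorithm finds a maximum-weight pairwise allocation with $HC\le h$ with probability at least $2/3$ in time $h^{O(\log\log h)}\cdot(\text{input size})^{O(1)}$.
\end{theorem}

\begin{proof}
Take one vertex per participant. Each possible exchange between two participants is an edge with the total weight and dose of that exchange. Add as many dummy vertices as there are participants, and join them to each other by edges of weight and dose $0$. A participant on her own can stay out or, if she is a pair that allows it, carry out the transplant within the pair. For each such option, join her to every dummy vertex by an edge with the weight and dose of the option.

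Every perfect matching gives a pairwise allocation of the same weight and dose. Conversely, given a pairwise allocation, match the participants who are on their own to distinct dummy vertices. The number of unused dummy vertices equals the number of participants in two-party exchanges. It is therefore even, and these vertices can be matched to each other. Now convert weights to costs as in the proof of Theorem~\ref{th:kei} and apply Theorem~\ref{th:graph}.
\end{proof}

\section*{Limitations of Our Work}

Our results concern worst-case complexity. The constants in the exponents are very large, and we do not propose the algorithm for use by a clearinghouse. It is randomized, and its running time is not polynomial for all $h$. When half-compatible transplants are interchangeable, the deterministic algorithm of~\cite{ACDM} remains faster. We leave open whether the factor $h^{O(\log\log h)}$ can be made polynomial, and whether randomness can be avoided.

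\end{document}
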